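# A SHORT PROOF OF THE GUARANTEE OF 2 FOR THE METRIC BOTTLENECK TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

Parker and Rardin gave a polynomial-time heuristic for the Bottleneck Traveling Salesman Problem that comes within a factor 2 of the optimum on symmetric, positive costs obeying the triangle inequality. The difficulty in their result lies in constructing a hamiltonian cycle in the square of a biconnected graph. We give a short, self-contained construction, and hence a new proof of both their theorem and Fleischner's. After the vertices are suitably numbered, one pass makes the degrees of an auxiliary multigraph even, a second pass connects its edges, and any Euler tour of it gives the cycle.

*Keywords:* graphs, squares of graphs, Euler tours, traveling salesman, heuristic

## 1. Introduction

Consider a complete undirected graph $G(V,E)$ on $n\ge 3$ vertices in which edge $(i,j)$ has cost $c_{ij}$. The *Bottleneck Traveling Salesman Problem* (BTSP) asks for a tour attaining

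$$\Omega^*=\min\Big\{\max_{(i,j)\in H}c_{ij} : H \text{ a hamiltonian cycle of } G\Big\}.$$

Parker and Rardin [13] showed that, unless P = NP, no polynomial-time heuristic has a constant performance bound on arbitrary costs. Their main theorem gives the bound 2 for positive costs satisfying the triangle inequality (see also Hochbaum and Shmoys [9]). It rests on Fleischner's theorem [4, 5] that every biconnected graph has a hamiltonian square, and on an algorithmic version of that theorem which they leave to a separate report. Lau [10] had also given such an algorithm.

Shorter proofs of Fleischner's theorem are due to Říha [14], Georgakopoulos [6], and Müttel and Rautenbach [12]; the history is reviewed in [2]. These proofs apply a strengthened induction hypothesis to the parts of the graph lying off a specially chosen cycle. The closest work to ours, and the simplest constructive proof known to us, is the linear-time algorithm of Alstrup, Georgakopoulos, Rotenberg and Thomassen [1]. They pass to a minimally biconnected subgraph and use an ear decomposition with a vertex of degree 2 in every ear. They then double, delete and orient edges ear by ear, and shortcut an Euler tour chosen to fit the orientation. Several of these papers also prove refinements, such as prescribed ends for a hamiltonian path, which (BTSP) does not need and which we do not treat.

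This note proves the Parker–Rardin theorem, including polynomiality, without a minimal subgraph, special cycles or vertices, cases for different kinds of ears, or a constraint on the Euler tour. Biconnectedness serves only to number the vertices (Lemma 2). The rest of the construction consists of two local rules (Lemma 3). The only theorem assumed is Euler's: if all degrees of a multigraph are even and all its edges lie in one component, then a closed walk using each edge exactly once exists and can be found in linear time.

Several ingredients are borrowed. The plan of correcting parities and then following an Euler tour is that of [1, 6], and goes back to Fleischner. The numbering is the *st*-numbering of Lempel, Even and Cederbaum [11]. Reading an Euler tour as a cycle through its edges is familiar from line graphs [8], and our second rule is a form of subtour patching [7]. Lemma 1 and the arguments of Section 3 are Parker and Rardin's, proved again here for completeness. What we believe to be new is Algorithm HC and its proof.

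## 2. An algorithm

### 2.1. Biconnected subgraphs

A graph is *biconnected* if it is connected, has at least three vertices, and stays connected when any one vertex is deleted. Every hamiltonian graph is biconnected.

Sort the edges of a (BTSP) instance by nondecreasing cost. Let $E_{BB}$ be the shortest initial segment of this list for which $G(V,E_{BB})$ is biconnected, and let $\Omega_{BB}$ be its largest cost. Testing each segment in turn finds $E_{BB}$ in polynomial time.

**Lemma 1.** $\Omega_{BB}\le\Omega^*$.

**Proof.** The edges of cost at most $\Omega^*$ form an initial segment. It contains a hamiltonian cycle, so it gives a biconnected graph on $V$ and therefore includes $E_{BB}$. □

We need just one standard property of biconnected graphs, and we include its usual proof.

**Lemma 2** (Lempel, Even and Cederbaum [11]). *The vertices of a biconnected graph can be numbered $1,\dots,n$ in polynomial time so that every $v>1$ has a lower-numbered neighbor and every $v<n$ has a higher-numbered neighbor.*

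**Proof.** We grow a list in which every vertex but the first has an earlier neighbor and every vertex but the last has a later one. Begin with the two ends of an edge.

While unlisted vertices remain, let $D$ be a component of the subgraph they induce. At least two listed vertices have neighbors in $D$, since otherwise deleting at most one vertex would separate $D$ from the rest of the list. Let $x$ and $y$ be two of them, with $x$ the earlier. Find a path from $x$ to $y$ with nonempty interior in $D$, and insert its interior vertices, in path order, directly after $x$. The list keeps its property. After fewer than $n$ such searches it contains every vertex. □

### 2.2. Hamiltonian cycles in squares

In the *square* of a graph, two distinct vertices are adjacent when their distance in the graph is at most 2. Equivalently, $u$ and $v$ are adjacent when $N[u]$ meets $N[v]$, where $N[v]$ consists of $v$ and its neighbors.

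We shall build a multigraph $M$ on the same vertices, with one edge $e_v=(a_v,b_v)$ for each vertex $v$, such that

$$a_v,\ b_v\in N[v]. \tag{1}$$

If distinct edges $e_u$ and $e_v$ share an end, then (1) makes $u$ and $v$ adjacent in the square. So it is enough to give $M$ an Euler tour. The edges of $M$ are undirected and need not belong to the given graph. Parallel edges, isolated vertices and loops are allowed, and a loop adds 2 to the degree.

**Algorithm HC** (*graph with vertices $1,\dots,n$ numbered as in Lemma 2*)

*Step 0: Initialization.* For each $v>1$ choose a neighbor $p(v)<v$, and call $v$ a *child* of $p(v)$. For each $v<n$ choose a neighbor $q(v)>v$, taking a child of $v$ if there is one. Set $e_1\leftarrow(1,1)$, and $e_v\leftarrow(p(v),v)$ for $v>1$.

*Step 1: Parity.* For $v=1,\dots,n-1$ in this order: if $v$ currently has odd degree in $M$, set $b_v\leftarrow q(v)$.

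*Step 2: Patching.* For each $v$ that has a child, one at a time and in any order: if $e_v$ and $e_{q(v)}$ currently lie in different components of $M$, exchange the values of $b_v$ and $a_{q(v)}$.

*Step 3: Tour.* Find an Euler tour $e_{v_1},\dots,e_{v_n}$ of $M$ and output the cycle $(v_1,\dots,v_n)$. □

**Lemma 3.** *For any graph on $n\ge3$ vertices numbered as in Lemma 2, Algorithm HC produces a hamiltonian cycle of the square in polynomial time.*

**Proof.** Condition (1) clearly holds through Steps 0 and 1. A move at $v$ in Step 1 changes the parities of $v$ and of the later vertex $q(v)$, and no others. So Step 1 leaves $1,\dots,n-1$ with even degree. The degree of $n$ is then even too, because the degree sum is even.

Now consider the turn of $v$ in Step 2, and put $w=q(v)$. By the choice of $q$, we have $p(w)=v$. No other turn of Step 2 touches $b_v$ or $a_w$, so at this moment $a_w=v$ and $b_v\in\{v,w\}$. Suppose $e_v$ and $e_w$ lie in different components $K$ and $K'$. Then $b_v=w$, and the exchange is

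$$e_v=(a_v,w),\quad e_w=(v,b_w)\qquad\longrightarrow\qquad e_v=(a_v,v),\quad e_w=(w,b_w).$$

This preserves (1) and every degree. Each of $K$ and $K'$ has an Euler tour, so each stays connected when its old edge is removed. Both new edges run between $K$ and $K'$, so the exchange merges these two components. In particular, edges that once lie in a common component during Step 2 continue to do so.

Let $u>1$ and $v=p(u)$. When Step 2 begins, $e_u$ and $e_{q(v)}$ both have $v$ as an end. After the turn of $v$, the edges $e_{q(v)}$ and $e_v$ lie in one component. Thus $e_u$ finishes in the component of $e_{p(u)}$. Since $p(u)<u$, every edge finishes in the component of $e_1$.

The Euler tour of Step 3 therefore exists. It uses each $e_v$ once, and cyclically consecutive edges share an end. By (1), the output is a hamiltonian cycle of the square. Steps 1 and 2 each make fewer than $n$ tests of degree or connectivity in a multigraph with $n$ edges, so the time is polynomial. □

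Lemmas 2 and 3 together are Fleischner's theorem in constructive form.

For an illustration, take the nonhamiltonian graph formed by the paths $(2,3,5)$, $(2,4,5)$ and $(2,1,6,5)$. Choose $p(2),\dots,p(6)=1,2,2,3,1$ and $q(1),\dots,q(5)=2,3,5,5,6$. Table 1 shows the run. Step 1 cuts $e_3$ and $e_4$ off from the other edges, and the exchange at $v=2$ reconnects them. The resulting cycle is $(1,2,4,3,5,6)$.

Table 1. The edges of $M$ after each step.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ | $e_6$ |
|---|---|---|---|---|---|---|
| Step 0 | (1,1) | (1,2) | (2,3) | (2,4) | (3,5) | (1,6) |
| Step 1 | (1,1) | (1,3) | (2,5) | (2,5) | (3,6) | (1,6) |
| Step 2 | (1,1) | (1,2) | (3,5) | (2,5) | (3,6) | (1,6) |

Although only polynomiality is needed below, the construction also matches the linear running time of [1]. Even and Tarjan [3] compute the numbering of Lemma 2 in linear time, and Steps 0, 1 and 3 are linear. For Step 2, compute the components of $M$ once. Regard each pair $e_v,e_{q(v)}$ of that step as a link between components, and find a spanning forest of these links. If the forest pairs are taken first, each of them causes an exchange and no later pair does, so no further tests are required.

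### 2.3. The heuristic

With this construction supplying the tour, the heuristic of [13] becomes fully explicit.

**Algorithm BT** (*complete graph $G(V,E)$ with costs $c_{ij}$*)

*Step 1: Subgraph.* Compute $E_{BB}$ as in Section 2.1.

*Step 2: Tour.* Number the vertices of $G(V,E_{BB})$ by Lemma 2 and apply Algorithm HC to that graph. Return the resulting cycle $H_{BT}$ and its largest edge cost $\Omega_{BT}$. □

## 3. Performance bounds under the triangle inequality

The *triangle inequality* requires $c_{ik}\le c_{ij}+c_{jk}$ for all distinct $i,j,k\in V$. The main theorem of [13] now follows.

**Theorem 1.** *On a complete undirected graph with $n\ge 3$ vertices and positive costs satisfying the triangle inequality, Algorithm BT returns in polynomial time a hamiltonian cycle with*

$$\Omega_{BT}\le 2\,\Omega_{BB}\le 2\,\Omega^*.$$

**Proof.** By Lemmas 2 and 3, the algorithm finds in polynomial time a hamiltonian cycle in the square of $G(V,E_{BB})$. Let $(i,k)$ be any edge of that square. If it lies in $E_{BB}$, its cost is at most $\Omega_{BB}$. Otherwise $(i,j)$ and $(j,k)$ lie in $E_{BB}$ for some $j$, and $c_{ik}\le c_{ij}+c_{jk}\le2\Omega_{BB}$. Lemma 1 gives the second inequality. □

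We close by recalling why the constant is best possible.

**Theorem 2** (Parker and Rardin [13]). *Unless* P = NP, *no polynomial-time algorithm guarantees a tour of value less than $2\Omega^*$ on all the instances of Theorem 1.*

**Proof.** Given a graph on at least three vertices, assign cost 1 to its edges and cost 2 to all other pairs. These costs are positive and satisfy the triangle inequality. If the graph is hamiltonian, then $\Omega^*=1$ and the supposed algorithm must return a tour of value 1. If it is not, every tour has value 2. The algorithm would thus solve the NP-complete problem of recognizing hamiltonian graphs. □
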